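\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\title{The sharp decay rate of the kernel for null controllability of one-dimensional degenerate parabolic equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a one-dimensional parabolic equation with a bounded memory kernel $b(t,s,x)$ and a control acting on an open set. The diffusion coefficient $a$ is positive and $C^1$ inside the interval, and may degenerate with order less than two at the endpoints. Let $L$ be the largest distance to the control region in the metric $dx/\sqrt a$. We prove that the equation is null controllable at time $T$ if $e^{c/(T-t)}b$ is bounded for some $c>L^2/4$, and that it is not null controllable for $b=e^{-c/(T-t)}$ with $0<c<L^2/4$. More precisely, we find the threshold decay rate at each point of the interval. Decay at exactly the threshold rate is insufficient for some open control regions; we leave this borderline case open when the region is an interval.
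\end{abstract}

\section{Introduction}
This paper determines how fast a memory kernel has to vanish at the final time in order to guarantee the null controllability of the system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\displaystyle y_t-(a(x)y_x)_x=\int_0^t b(t,s,x)y(s,x)\,ds+1_\omega u, & (t,x)\in Q,\\[2mm]
y(t,j)=0 \quad\text{if $1/a$ is integrable near $j$}, & j\in\{0,1\},\\
(ay_x)(t,j)=0 \quad\text{otherwise}, & j\in\{0,1\},\\
y(0,x)=y_0(x), & x\in(0,1).
\end{array}\right.
\end{equation}
Here $T>0$, $Q=(0,T)\times(0,1)$, $\omega$ is a nonempty open subset of $(0,1)$, and $b\in L^\infty((0,T)\times Q)$. Throughout the paper we assume that
\begin{equation}\label{H}
\left\{
\begin{array}{l}
a\in C([0,1])\cap C^1((0,1)),\quad a>0 \text{ in }(0,1),\quad\text{and, for some }\alpha\in[0,2),\\
xa'(x)\le\alpha a(x)\ \text{ near }0,\qquad (x-1)a'(x)\le\alpha a(x)\ \text{ near }1.
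\end{array}\right.
\end{equation}
This covers the weakly and strongly degenerate problems of \cite{AF}, with the same boundary conditions, and also the heat equation. The model case is $a(x)=x^\alpha$. We call \eqref{sys} \emph{null controllable} if for each $y_0\in L^2(0,1)$ some $u\in L^2(Q)$ gives $y(T,\cdot)=0$.

For $b=0$, null controllability is classical; see \cite{FI} for uniformly parabolic equations and \cite{ACF} for degenerate ones. A constant kernel destroys it. This was shown by S.~Guerrero and O.~Imanuvilov \cite{GI} and by X.~Zhou and H.~Gao \cite{ZG} for the heat equation, and by X.~Zhou and M.~Zhang \cite{ZZ} for a weakly degenerate equation with boundary control.

On the positive side, R.~Lavanya and K.~Balachandran \cite{LB} treated kernels vanishing near $t=0$ and $t=T$. For uniformly parabolic equations, Q.~Tao and H.~Gao \cite{TG} reduced this requirement to
\begin{equation}\label{TG}
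e^{C/(T-t)}b\in L^\infty((0,T)\times Q)
\end{equation}
with a suitable constant $C$. For degenerate equations, B.~Allal and G.~Fragnelli \cite[Theorem 5.2]{AF} obtained null controllability under the assumption
\begin{equation}\label{AF}
(T-t)^{2k}e^{C/(T-t)^4}b\in L^\infty((0,T)\times Q),
\end{equation}
where $k\ge0$ and $C$ is proportional to a large Carleman parameter. They remark that the power $4$ can be lowered to $2$. A related result for singular potentials is in \cite{AFS}.

Recently, D.~A.~Souza and R.~Vanlaere \cite{SV} disproved null controllability of the heat equation, in any dimension, for smooth space-dependent kernels satisfying certain finite-order nonvanishing conditions at $t=T$. They point out that their method gives no conclusion for kernels that vanish to infinite order at that time.

Our purpose is to locate the transition between these two behaviours. By \eqref{H}, $a^{-1/2}$ is integrable, so we may set
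\[
r(x)=\int_0^x\frac{d\xi}{\sqrt{a(\xi)}},\qquad d(x,x')=|r(x)-r(x')|,\qquad L=\max_{x\in[0,1]}d(x,\omega),
\]
and
\begin{equation}\label{Phi}
\Phi(x)=\frac14\max_{z\in[0,1]}\big\{d(z,\omega)^2-d(z,x)^2\big\}.
\end{equation}
The function $\Phi$ is continuous and nonnegative, it vanishes exactly on $\overline\omega$, and its maximum is $L^2/4$. We prove the following.
\begin{itemize}
\item System \eqref{sys} is null controllable if, for some $M,\eps>0$,
\begin{equation}\label{hyp}
|b(t,s,x)|\le M\exp\Big[-(\Phi(x)+\eps)\Big(\frac1{T-t}-\frac1{T-s}\Big)\Big]
\end{equation}
for a.e.\ $0<s<t<T$ and $x\in(0,1)$ (Theorem \ref{main}). In particular, it suffices that $e^{c/(T-t)}b$ be bounded for some $c>L^2/4$.
\item It is not null controllable for $b=e^{-c/(T-t)}$ if $0<c<L^2/4$ (Theorem \ref{neg1}).
\item The rate $\Phi$ cannot be lowered at any point. If $0<c<\Phi(x_0)$, null controllability fails for some smooth kernel with $|b|\le e^{-c/(T-t)}$ that vanishes for $x$ outside a prescribed neighbourhood of $x_0$ (Theorem \ref{neg2}).
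\end{itemize}
Thus the power $4$ in \eqref{AF} is replaced by the optimal power $1$, and the optimal constant is explicit and independent of $T$ and of the size of $b$. For $a\equiv1$ this also identifies the threshold value of $C$ in \eqref{TG} in dimension one. Moreover, unlike \eqref{TG} and \eqref{AF}, condition \eqref{hyp} asks for no decay along the diagonal $s=t$.

Let us describe the strategy. In the usual Carleman estimates the large parameter multiplies the whole weight, and so it enters the decay required of $b$. We prove an estimate in which the large parameter is \emph{added} to the singular time factor. The memory term can then be absorbed without changing the singularity of the weight. For the negative results, we construct adjoint solutions that are small on $\omega$ although the memory they accumulate is not.

\begin{remark}
Several ingredients come from earlier work. For the heat equation without memory, the weight $e^{-L^2/4t}$ appears in the observability estimates of S.~Ervedoza and E.~Zuazua \cite{EZ}. J.~Dard\'e and S.~Ervedoza \cite[Theorem 1.3]{DE} proved a Carleman estimate for free heat solutions on $(-L,L)$, with $\pi T>L^2$, by conjugating with $te^{(x^2-L^2)/4t}$. Our weight is a strictly convex perturbation of theirs, joined near the endpoints to the weight of \cite{ACF}. They also used sources oscillating in $1/t$, as our kernels do in Theorem \ref{neg2}.

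The test functions $\cosh(\sigma\sqrt A)e^{-tA}h$ and their estimate by finite propagation speed (Lemma \ref{packet}) are essentially those of V.~Boulard, A.~Hayat and E.~Tr\'elat \cite{BHT}. Splitting a flow with memory into a heat part, a nonsmoothing part and a remainder, as in Proposition \ref{crit}, follows an idea of \cite{WZZ,SV}.
\end{remark}

Section \ref{s2} contains the functional setting. The Carleman estimate is proved in Section \ref{s3} and applied to \eqref{sys} in Section \ref{s4}. Section \ref{s5} contains the negative results. In Section \ref{s6} we compute $\Phi$ and discuss the borderline case.

\section{Well-posedness results}\label{s2}
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $L^2=L^2(0,1)$, and $Q_{\mathcal O}=(0,T)\times\mathcal O$. By \eqref{H}, $a(x)/x^\alpha$ is nonincreasing near $0$, so $a(x)\ge c_0x^\alpha$ there for some $c_0>0$. Hence
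\begin{equation}\label{ends}
a^{-1/2}\text{ and }x/a\text{ are integrable near }0,\qquad \lim_{x\to0}x/\sqrt{a(x)}=0,
\end{equation}
and the symmetric statements hold at $1$.

Let $H^1_a$ consist of the functions $y\in L^2$ that are locally absolutely continuous in $(0,1)$, satisfy $\sqrt a\,y_x\in L^2$, and vanish at each endpoint near which $1/a$ is integrable. Its norm is $(\|y\|^2+\|\sqrt a\,y_x\|^2)^{1/2}$ and its dual is $H_a^{-1}$. The space $C_c^\infty(0,1)$ is dense in $H_a^1$: one truncates, multiplies by cut-off functions that are piecewise affine in the variable $\int dx/a$, and mollifies. Therefore the nonnegative self-adjoint operator associated with the form $\int_0^1ay_x^2\,dx$ is the usual one (cf.\ \cite{ACF}),
\[
Ay=-(ay_x)_x,\qquad D(A)=\{y\in H_a^1:\ ay_x\in H^1(0,1)\}.
\]

On the unit ball of $H^1_a$ we have $y(x)^2\le C+2\big|\int_x^{1/2}d\xi/a\big|$, and the right-hand side is integrable by \eqref{ends}. Since this ball is locally equicontinuous, $H^1_a$ is compactly embedded in $L^2$. We fix an orthonormal basis $(e_j)$ of eigenfunctions of $A$.

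After reversing time, the adjoint of \eqref{sys} is
\begin{equation}\label{adj}
v_t+Av=\int_0^tb(T-s,T-t,x)v(s,x)\,ds,\qquad v(0)=v_0\in L^2.
\end{equation}

\begin{proposition}\label{dual}
For $y_0,v_0\in L^2$ and $u\in L^2(Q)$, problems \eqref{sys} and \eqref{adj} have unique solutions in $C([0,T];L^2)\cap L^2(0,T;H^1_a)$. System \eqref{sys} is null controllable if and only if there is $C_{\rm obs}$ such that all solutions of \eqref{adj} satisfy
\begin{equation}\label{obs}
\|v(T)\|\le C_{\rm obs}\|v\|_{L^2(Q_\omega)}.
\end{equation}
In that case there is a null control with $\|u\|_{L^2(Q)}\le C_{\rm obs}\|y_0\|$.
\end{proposition}

\begin{proof}
Duhamel's formula turns each problem into a Volterra equation in $C([0,T];L^2)$ with bounded kernel, which Picard iteration solves uniquely. The right-hand sides then lie in $L^2(Q)$, so the solutions lie in $L^2(0,T;H_a^1)\cap H^1(0,T;H_a^{-1})$. Integrate the derivative of $\langle y(t),v(T-t)\rangle$ over $(0,T)$. The memory terms cancel by Fubini's theorem, and
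\[
\langle y(T),v_0\rangle=\langle y_0,v(T)\rangle+\int_0^T\langle1_\omega u(t),v(T-t)\rangle\,dt.
\]
The remaining assertions follow from Douglas' lemma \cite{D}: for bounded operators between Hilbert spaces, $\operatorname{Ran}S_1\subset\operatorname{Ran}S_2$ if and only if $\|S_1^*\cdot\|\le C\|S_2^*\cdot\|$ for some $C$, and then $S_1=S_2S_3$ with $\|S_3\|\le C$.
\end{proof}

\section{Carleman estimates}\label{s3}
In this section we consider the problem without memory
\begin{equation}\label{nonhom}
v_t+Av=g\in L^2(Q),\qquad v(0)=v_0\in L^2.
\end{equation}
We first construct the spatial weight. The quantity $\kappa$ below is its second derivative in the variable $r$.

\begin{lemma}\label{weight}
Let $\eps>0$ and $\gamma=2/(2-\alpha)$. There exist $\delta>0$, an open set $\omega_0\Subset\omega$, and functions $p\in C^\infty([0,1])$ and $\psi\in C([0,1])\cap C^2((0,1))$ with $a\psi'=p$, such that
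\begin{enumerate}
\item[(i)] $p(x)=\gamma x$ near $0$ and $p(x)=\gamma(x-1)$ near $1$;
\item[(ii)] $\kappa:=p'-\dfrac{pa'}{2a}\ge\dfrac12+\delta$ in $(0,1)\setminus\omega_0$;
\item[(iii)] $\eps/4\le-\psi\le\Phi+\eps$ in $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a nonempty finite set $F\subset\omega$ with $d(z,F)^2\le d(z,\omega)^2+\eps$ for all $z\in[0,1]$. For each component $G$ of $[0,1]\setminus F$, let $x_G$ be the point of $G$ farthest from $F$; for the first and last components, these points are $0$ and $1$. Put
\[
P(x)=\tfrac14\big(d(x_G,F)^2-d(x_G,x)^2\big)\ \text{ on }G,\qquad P=0\ \text{ on }F.
\]
Then $P$ is absolutely continuous, and $0\le P\le\Phi+\eps/4$ by \eqref{Phi}. On $G$ the function $h=-\sqrt aP'$ equals $(r-r(x_G))/2$, so $\sqrt a\,h'=1/2$.

The function $k_0=\gamma x/\sqrt a$ tends to $0$ at $0$, and near $0$
\[
\sqrt a\,k_0'=\gamma\Big(1-\frac{xa'}{2a}\Big)\ge1.
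\]
Let $\delta\in(0,1/4)$ be small. Take a continuous $\xi$ with $0\le\xi\le1$, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,1]$. On the first component define
\[
k(x)=\int_0^x\big(\xi k_0'+(1-\xi)(1+4\delta)h'\big).
\]
There we have $k=k_0$ near $0$, $\sqrt a\,k'\ge\frac12+2\delta$, and
\[
|k-(1+4\delta)h|\le k_0(2\delta)+2h(2\delta).
\]
Define $k$ symmetrically on the last component, and let $k=(1+4\delta)h$ on the others.

Let $\omega_0$ be the union of the intervals $(x-\delta,x+\delta)$, $x\in F$. Multiply $k$ by a smooth function with values in $[0,1]$ that vanishes near $F$ and equals $1$ outside a compact subset of $\omega_0$. The resulting function, still called $k$, belongs to $C^1((0,1))$. It is bounded uniformly in $\delta$ and tends to $h$ off $F$ as $\delta\to0$. We can therefore fix $\delta$ so that $\omega_0\Subset\omega$ and $\int_0^1|k-h|a^{-1/2}dx<\eps/4$.

The function $\sqrt a\,k$ belongs to $C^1([0,1])$ and satisfies (i), and its associated $\kappa$ is $\sqrt a\,k'$. Extend it affinely and convolve it with an even mollifier of small support. This does not change it on fixed neighbourhoods of $0$ and $1$, and approximates it in $C^1$. We obtain a smooth $p$ satisfying (i), (ii) and $\int_0^1|p/a+P'|\,dx<\eps/4$. Finally, set
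\[
\psi(x)=-P(0)-\frac\eps2+\int_0^x\frac pa.
\]
Then $|\psi+P+\eps/2|\le\eps/4$, which gives (iii).
\end{proof}

For $\lambda\ge1$ we define
\begin{equation}\label{theta}
\theta(t)=\lambda+\frac1t+\frac1{(T-t)^4},\qquad\varphi(t,x)=\theta(t)\psi(x).
\end{equation}
Since $\theta''+2\theta'/t=20(T-t)^{-6}+8t^{-1}(T-t)^{-5}$, we have
\begin{equation}\label{thetab}
\theta\ge\frac1t,\qquad\theta'\ge-\frac1{t^2},\qquad|\theta'|\le5\theta^2,\qquad\Big|\theta''+\frac{2\theta'}t\Big|\le C\theta^{3/2},
\end{equation}
where $C$ depends only on $T$.

\begin{theorem}\label{carl}
Let $\eps>0$ and let $\psi$ be given by Lemma \ref{weight}. There exist $C_0>0$ and $\lambda_0\ge1$ such that, for all $\lambda\ge\lambda_0$, every solution of \eqref{nonhom} satisfies
\begin{equation}\label{C}
\iint_Qt^2\theta^2v^2e^{2\varphi}\le C_0\Big(\iint_Qt^2g^2e^{2\varphi}+\iint_{Q_\omega}t^2\theta^3v^2e^{2\varphi}\Big).
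\end{equation}
\end{theorem}

\begin{proof}
The constants below do not depend on $\lambda$. Since $e^{2\varphi}\le e^{-\eps\theta/2}$, the weights in \eqref{C} are bounded. By density we may thus assume that $v=\sum_{j\le n}c_j(t)e_j$ with $c_j\in C^1([0,T])$.

Set $w=e^\varphi v$ and $q=p^2/a$. The function $q$ is bounded, by \eqref{ends} and Lemma \ref{weight}(i). It follows that $w\in C^1((0,T);H_a^1)$ and $w(t)\in D(A)$. The norms of $w$, $w_t$, $\sqrt aw_x$ and $Aw$ decay faster than any power of $1/\theta$ as $t\to0$ and $t\to T$. We have $e^\varphi g=Sw+Bw$, where
\[
Sw=Aw-Vw,\qquad V=\theta'\psi+\theta^2q,\qquad Bw=w_t+\theta(2pw_x+p'w).
\]

\emph{Step 1: the cross product.} First,
\begin{equation}\label{c1}
2\langle Sw,w_t\rangle=\frac d{dt}\int_0^1(aw_x^2-Vw^2)\,dx+\int_0^1V_tw^2\,dx.
\end{equation}
Fix $t$ and $0<x_1<x_2<1$. Using $pq'=2\kappa q$, we find
\begin{align*}
\int_{x_1}^{x_2}2pw_x\,Aw&=-\big[paw_x^2\big]_{x_1}^{x_2}+\int_{x_1}^{x_2}(2\kappa-p')aw_x^2,\\
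-\int_{x_1}^{x_2}Vw(2pw_x+p'w)&=-\big[Vpw^2\big]_{x_1}^{x_2}+\int_{x_1}^{x_2}(\theta'+2\kappa\theta^2)qw^2.
\end{align*}
For $x_1$ near $0$ and $x_2$ near $1$ we have $p(x_1)>0>p(x_2)$, so the boundary contribution in the first line is nonnegative. Since $w(t)\in L^2$, we can let $x_1\to0$ and $x_2\to1$ along sequences on which $pw^2\to0$. The terms containing $\kappa$ pass to the limit by monotone convergence, because $\kappa>0$ near the endpoints. Adding the identity $\langle Aw,p'w\rangle=\int_0^1(p'aw_x^2+p''aww_x)$, we obtain
\begin{equation}\label{c2}
\langle Sw,2pw_x+p'w\rangle\ge\int_0^1\big(2\kappa aw_x^2+(\theta'+2\kappa\theta^2)qw^2+p''aww_x\big)dx.
\end{equation}
Now multiply $\|e^\varphi g\|^2\ge2\langle Sw,Bw\rangle$ by $t^2$, use \eqref{c1} and \eqref{c2}, and integrate in time:
\begin{align*}
\iint_Qt^2g^2e^{2\varphi}\ge\iint_Qt^2\Big\{&\Big(4\kappa\theta-\frac2t\Big)aw_x^2+\Big(4\kappa\theta^3+\frac{2\theta^2}t+4\theta\theta'\Big)qw^2\\
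&+\Big(\theta''+\frac{2\theta'}t\Big)\psi w^2+2\theta p''aww_x\Big\}.
\end{align*}
By \eqref{thetab}, $2/t\le2\theta$ and $2\theta^2/t+4\theta\theta'\ge-2\theta/t^2\ge-2\theta^3$. Hence the sum of the first two terms in braces is at least $(4\kappa-2)\mathcal D$, where
\[
\mathcal D=\theta aw_x^2+\theta^3qw^2.
\]
The factor $4\kappa-2$ is at least $4\delta$ outside $\omega_0$ and is bounded on $\omega_0$. Also, $|2\theta p''aww_x|\le2\delta\theta aw_x^2+C\theta w^2$. Using \eqref{thetab} once more, we get
\begin{equation}\label{c3}
\iint_Qt^2\mathcal D\le C\Big(\iint_Qt^2g^2e^{2\varphi}+\iint_{Q_{\omega_0}}t^2\mathcal D+\iint_Qt^2\theta^{3/2}w^2\Big).
\end{equation}

\emph{Step 2: the zero-order term.} Integration by parts along the same sequences gives
\[
\theta^2\int_0^1p'w^2\,dx=-2\theta^2\int_0^1pww_x\,dx\le\int_0^1\mathcal D\,dx.
\]
By Lemma \ref{weight}(i) and (ii), $p'>1/2$ at every zero of $p$ in $[0,1]\setminus\omega_0$. So $q\ge p^2/\max a$ has a positive lower bound on the compact set $\{p'\le1/4\}\setminus\omega_0$. Consequently $p'+Cq+C1_{\omega_0}\ge1/4$ for some $C$, and
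\[
\theta^2\int_0^1w^2\,dx\le C\int_0^1\mathcal D\,dx+C\theta^2\int_{\omega_0}w^2\,dx.
\]
Combine this with \eqref{c3}. Since $\theta^{3/2}\le\lambda^{-1/2}\theta^2$, the last term of \eqref{c3} is absorbed for large $\lambda$, and
\begin{equation}\label{c4}
\iint_Qt^2\theta^2w^2\le C\Big(\iint_Qt^2g^2e^{2\varphi}+\iint_{Q_{\omega_0}}t^2(\theta aw_x^2+\theta^3w^2)\Big).
\end{equation}

\emph{Step 3: the local gradient term.} Take $\xi\in C_c^\infty(\omega)$ with $\xi=1$ on $\omega_0$. Multiplying $Sw+Bw=e^\varphi g$ by $t^2\theta\xi^2w$ yields
\begin{align*}
\iint_Qt^2\theta\xi^2aw_x^2={}&\iint_Qt^2\theta\big(\xi^2we^\varphi g-2\xi\xi'aww_x+V\xi^2w^2+2\theta p\xi\xi'w^2\big)\\
&+\frac12\iint_Q(t^2\theta)'\xi^2w^2.
\end{align*}
By \eqref{thetab}, $|V|\le C\theta^2$ and $|(t^2\theta)'|\le7t^2\theta^2$. Young's inequality then gives
\[
\iint_Qt^2\theta\xi^2aw_x^2\le C\Big(\iint_Qt^2g^2e^{2\varphi}+\iint_{Q_\omega}t^2\theta^3w^2\Big).
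\]
Inserting this in \eqref{c4} proves \eqref{C}.
\end{proof}

\section{Null controllability for memory system \eqref{sys}}\label{s4}
We can now prove the positive result.

\begin{theorem}\label{main}
Assume \eqref{H}, and let $b$ satisfy \eqref{hyp} for some $M,\eps>0$. Then every $y_0\in L^2(0,1)$ admits a control $u\in L^2(Q)$ such that the solution of \eqref{sys} satisfies $y(T,\cdot)=0$ and
\[
\|u\|_{L^2(Q)}\le e^{C(1+M)}\|y_0\|,
\]
where $C$ depends only on $a$, $\omega$, $T$ and $\eps$.
\end{theorem}

\begin{remark}
If $e^{c/(T-t)}b$ is bounded for some $c>L^2/4$, then \eqref{hyp} holds with $\eps=c-L^2/4$. In particular, Theorem \ref{main} applies to every kernel satisfying \eqref{AF}, or its variant with the power $2$, whatever the values of $C>0$ and $k$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
We prove \eqref{obs}. Let $v$ solve \eqref{adj}, let $g$ be the right-hand side of that equation, and put $N=\|v\|_{L^2(Q_\omega)}$. The kernel $b^*(t,s,x)=b(T-s,T-t,x)$ satisfies
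\begin{equation}\label{bstar}
|b^*(t,s,x)|\le Me^{-(\Phi(x)+\eps)(1/s-1/t)},\qquad0<s<t<T.
\end{equation}
We use Lemma \ref{weight} and Theorem \ref{carl} with $\eps/2$ in place of $\eps$.

For $s<t$ we have $\theta(s)-\theta(t)\le1/s-1/t$, \emph{whatever the value of $\lambda$}. Therefore
\[
\varphi(t,x)-\varphi(s,x)\le\Big(\Phi(x)+\frac\eps2\Big)\Big(\frac1s-\frac1t\Big).
\]
In addition,
\[
\frac ts=1+t\Big(\frac1s-\frac1t\Big)\le\Big(1+\frac{2T}\eps\Big)e^{\frac\eps2(1/s-1/t)}.
\]
With $M_1=(1+2T/\eps)M$, these inequalities and \eqref{bstar} give
\[
t|g(t,x)|e^{\varphi(t,x)}\le M_1\int_0^ts|v(s,x)|e^{\varphi(s,x)}\,ds.
\]
By the Cauchy--Schwarz inequality and $\theta\ge\lambda$,
\[
\iint_Qt^2g^2e^{2\varphi}\le\frac{T^2M_1^2}{\lambda^2}\iint_Qt^2\theta^2v^2e^{2\varphi}.
\]
Choose $\lambda=\lambda_0+\sqrt{2C_0}\,TM_1$. The source term in \eqref{C} is then absorbed. As $t^2\theta^3e^{2\varphi}$ is bounded independently of $\lambda$, we obtain
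\begin{equation}\label{m1}
\iint_Qt^2v^2e^{2\varphi}\le CN^2.
\end{equation}

It remains to estimate $v(T)$. For $s\le T/2$ we have $\varphi(s,x)\ge-(\Phi(x)+\eps/2)/s-C\lambda$. Since $e^{-\eps/(2s)}\le2s/\eps$, estimate \eqref{m1} implies
\begin{equation}\label{m2}
\int_0^{T/2}\!\!\int_0^1e^{-2(\Phi(x)+\eps)/s}v^2\,dx\,ds\le e^{C\lambda}N^2.
\end{equation}
In particular, $\|v(t_0)\|\le e^{C\lambda}N$ for some $t_0\in(T/4,T/2)$. For $t\ge t_0$, \eqref{bstar} gives $|b^*(t,s,x)|\le CMe^{-(\Phi(x)+\eps)/s}$. Hence, by \eqref{m2},
\[
\Big\|\int_0^{t_0}b^*(t,s,\cdot)v(s)\,ds\Big\|\le Me^{C\lambda}N.
\]
Duhamel's formula on $(t_0,T)$ now yields
\[
\|v(t)\|\le(1+TM)e^{C\lambda}N+TM\int_{t_0}^t\|v(s)\|\,ds.
\]
By Gronwall's lemma, $\|v(T)\|\le e^{C(1+M)}N$, and Proposition \ref{dual} concludes the proof.
\end{proof}

\section{Lack of null controllability for memory system \eqref{sys}}\label{s5}
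Here we show that the rates in Theorem \ref{main} are optimal. We use kernels of the form
\begin{equation}\label{prod}
b(t,s,x)=\chi(x)\,\mu(T-t)\,\eta(T-s),
\end{equation}
where $\mu\in L^\infty(0,T)$, $\eta\in C^1([0,T])$, $\eta(T)=1$, and $\chi$ is either constant or in $C_c^\infty(0,1)$. The adjoint equation becomes
\[
v_t+Av=\eta(t)\chi\int_0^t\mu(s)v(s)\,ds.
\]
We first reduce the question to one about solutions without memory.

\begin{proposition}\label{crit}
Let $b$ be as in \eqref{prod} and let $f_n\in D(A)$. Put
\[
z_n(t)=e^{-tA}f_n,\qquad W_n(t)=\eta(t)\int_0^t\mu(s)z_n(s)\,ds.
\]
Suppose that
\begin{enumerate}
\item[(a)] $\|z_n(t)\|\to0$ for each $t>0$, and $z_n\to0$, $Az_n\to0$ in $L^2(Q_\omega)$;
\item[(b)] $(W_n)$ is bounded in $C([0,T];L^2)$;
\item[(c)] $\|\chi W_n(T)\|$ does not tend to $0$.
\end{enumerate}
Then \eqref{sys} is not null controllable.
\end{proposition}

\begin{proof}
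By (a), $\langle f_n,e_j\rangle\to0$ for each $j$. With (b), this shows that $W_n(t)\rightharpoonup0$ weakly in $L^2$ for each $t$. For each $\delta\in(0,T)$, both $z_n(t)$ and $\int_0^t\mu z_n=W_n(T)-\int_t^T\mu z_n$ are bounded in $L^2$, uniformly in $n$ and $t\in[\delta,T]$. So the $W_n$ are uniformly Lipschitz on $[\delta,T]$.

Multiplication by $\chi$ is bounded on $D(A)$, so we may define
\[
D_n(t)=\int_0^te^{-(t-s)A}A(\chi W_n(s))\,ds.
\]
Then
\[
D_n(t)-\chi W_n(t)=-e^{-tA}\chi W_n(t)+\int_0^tAe^{-(t-s)A}\chi\big(W_n(s)-W_n(t)\big)\,ds.
\]
For $\tau>0$ the operators $e^{-\tau A}$ and $Ae^{-\tau A}$ are compact, and $\|Ae^{-\tau A}\|\le1/\tau$. The integrand therefore tends to $0$ for each $s<t$. It is bounded uniformly in $n$, $s$ and $t\in[\delta,T]$: use the Lipschitz bound if $s\ge\delta/2$ and (b) otherwise. Thus $D_n-\chi W_n\to0$ pointwise and boundedly on $[\delta,T]$. On $(0,\delta)$, Young's convolution inequality applied to each Fourier coefficient gives
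\[
\|D_n\|_{L^2(0,\delta;L^2)}\le\|\chi W_n\|_{L^2(0,\delta;L^2)}\le C\sqrt\delta.
\]
Consequently,
\begin{equation}\label{Dn}
D_n-\chi W_n\to0\ \text{ in }L^2(Q),\qquad\|D_n(T)-\chi W_n(T)\|\to0.
\end{equation}

Let $v_n$ solve \eqref{adj} with $v_n(0)=Af_n$, and set $R_n=v_n-Az_n-D_n$. Then $R_n(0)=0$ and
\[
\partial_tR_n+AR_n=\eta\chi\int_0^t\mu R_n\,ds+g_n,\qquad g_n=\chi AW_n-A(\chi W_n)+\eta\chi\int_0^t\mu D_n\,ds.
\]
For $\phi\in H^1_a$,
\[
\langle\chi AW_n-A(\chi W_n),\phi\rangle=-\langle W_n,(a\chi')'\phi+2a\chi'\phi_x\rangle.
\]
Together with \eqref{Dn}, this shows that $g_n(t)$ is bounded in $H_a^{-1}$ uniformly in $n$ and $t$, and tends weakly to $0$ there for each $t$. For $0<\tau\le T$, the operator $e^{-\tau A}:H_a^{-1}\to L^2$ is compact with norm at most $C\tau^{-1/2}$. Hence
\[
\rho_n(t):=\Big\|\int_0^te^{-(t-s)A}g_n(s)\,ds\Big\|
\]
tends to $0$ pointwise and boundedly on $[0,T]$. Gronwall's lemma gives $\|R_n(t)\|\le\rho_n(t)+C\int_0^T\rho_n$, so the same is true of $\|R_n(t)\|$.

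We have shown that $v_n-Az_n-\chi W_n$ tends to $0$ in $L^2(Q)$, and in $L^2$ at time $T$. By (a), $Az_n$ and $W_n$ tend to $0$ in $L^2(Q_\omega)$, and $Az_n(T)=Ae^{-TA/2}z_n(T/2)\to0$. So $v_n\to0$ in $L^2(Q_\omega)$, whereas $v_n(T)\not\to0$ by (c). Thus \eqref{obs} fails.
\end{proof}

To construct $f_n$ we use the wave equation $U_{\tau\tau}+AU=0$. Let $K\subset(0,1)$ be a compact interval and let $h$ be smooth with support in $K$. Put
\begin{equation}\label{wave}
U(\tau)=\int_0^\tau\cos(s\sqrt A)h\,ds,\qquad\mathcal E=U_\tau^2+aU_x^2.
\end{equation}
Then $\int_0^1\mathcal E\,dx=\|h\|^2$ for all $\tau$, and the propagation speed is finite:
\begin{equation}\label{speed}
\mathcal E(\tau,x)=0\qquad\text{if }d(x,K)>|\tau|.
\end{equation}
Indeed, let $\beta\in C^1(\mathbb R)$ be nondecreasing, zero on $(-\infty,0]$ and positive elsewhere, and write $d_K=d(\cdot,K)$. Since $\sqrt a\,|d_K'|\le1$,
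\[
\frac d{d\tau}\int_0^1\beta(d_K-\tau)\mathcal E\,dx=-\int_0^1\beta'(d_K-\tau)\big(\mathcal E+2ad_K'U_xU_\tau\big)\,dx\le0.
\]
The integral on the left vanishes at $\tau=0$ and $\mathcal E$ is even in $\tau$, which proves \eqref{speed}. By density, $\cos(\tau\sqrt A)h=0$ on $\{d_K>|\tau|\}$ for every $h\in L^2$ supported in $K$.

\begin{lemma}[cf.\ \cite{BHT}]\label{packet}
Let $0<\sigma<d(K,\omega)$, and define the compact operators $E(t)=\cosh(\sigma\sqrt A)e^{-tA}$, $t>0$. There is $C$ such that, for all $h\in L^2$ supported in $K$,
\[
\|E(t)h\|_{L^2(\omega)}+\|AE(t)h\|_{L^2(\omega)}\le C\|h\|,\qquad0<t\le T+1.
\]
\end{lemma}

\begin{proof}
The Fourier transform of the Gaussian and the spectral theorem give
\[
E(t)=\int_{\mathbb R}\Gamma(t,\tau)\cos(\tau\sqrt A)\,d\tau,\qquad\Gamma(t,\tau)=\frac{e^{(\sigma^2-\tau^2)/4t}}{\sqrt{4\pi t}}\cos\frac{\sigma\tau}{2t}.
\]
The same formula holds for $AE(t)=-E'(t)$, with $-\Gamma_t$ in place of $\Gamma$. When we apply these to $h$ and restrict to $\omega$, only $|\tau|\ge d(K,\omega)>\sigma$ contributes. The integral of $|\Gamma|+|\Gamma_t|$ over that set is bounded for $0<t\le T+1$.
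\end{proof}

We begin with kernels that depend only on $t$.

\begin{theorem}\label{neg1}
Assume \eqref{H} and let $0<c<L^2/4$. Let $\mu\in L^\infty(0,T)$ be nonnegative and satisfy $\mu(t)\ge\mu_0e^{-c/t}$ near $t=0$, with $\mu_0>0$. Then \eqref{sys} is not null controllable for $b(t,s,x)=\pm\mu(T-t)$.
\end{theorem}

\begin{proof}
We apply Proposition \ref{crit} with $\chi=\pm1$ and $\eta=1$. Choose $\sigma\in(2\sqrt c,L)$ and a compact interval $K\subset(0,1)$ of positive length with $d(K,\omega)>\sigma$. For $\nu\ge0$ let $m(\nu)=\int_0^T\mu(s)e^{-\nu s}ds>0$. For large $\nu$, restricting the integral to $0\le s-\sqrt{c/\nu}\le1/\nu$ gives
\[
m(\nu)\ge\mu_0\nu^{-1}e^{-2\sqrt{c\nu}-1}.
\]
Hence $m(\nu)\cosh(\sigma\sqrt\nu)\ge\sqrt\nu$ for large $\nu$. The function $h=1_K$ does not belong to $H^1_a=D(\sqrt A)$. By monotone convergence,
\[
N_n:=\|m(A)E(1/n)h\|\to\infty.
\]
Set $f_n=E(1/n)h/N_n$. Then $z_n(t)=E(t+1/n)h/N_n$, so (a) follows from Lemma \ref{packet} and the bound $\|z_n(t)\|\le\|E(t)h\|/N_n$. Since $\mu\ge0$, comparing Fourier coefficients gives $\|W_n(t)\|\le\|W_n(T)\|=1$. This proves (b) and (c).
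\end{proof}

For a kernel localized near $x_0$, the accumulated memory has to be moved to $x_0$ from a maximum point in \eqref{Phi}. An oscillating $\mu$ will do this, by means of the next lemma.

\begin{lemma}\label{transport}
Let $x_0,x_*\in(0,1)$ and $\ell>d(x_0,x_*)$. Let $\chi\in C_c^\infty(0,1)$ equal $1$ near $x_0$. For every sufficiently small $\delta>0$ the following holds. If $(h_n)$ is an orthonormal sequence in $L^2$ of smooth functions supported in $K=\{d(\cdot,x_*)\le\delta\}$, then there is $\tau_0\in[0,\ell]$ such that $\|\chi\cos(\tau_0\sqrt A)h_n\|$ does not tend to $0$.
\end{lemma}

\begin{proof}
Take $\delta$ so small that $d(x_0,x_*)+5\delta\le\ell$, that $\chi=1$ on $I_0=\{d(\cdot,x_0)\le\delta\}$, and that $I_*=\{d(\cdot,x_*)\le2\delta\}\subset(0,1)$. Let $U_n$ and $\mathcal E_n$ be given by \eqref{wave} with $h=h_n$. The map $h\mapsto U(\tau)$ is compact on $L^2$, so $U_n\to0$ in $L^2(-\ell,\ell;L^2)$.

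Suppose the conclusion fails. By dominated convergence, $\chi\partial_\tau U_n\to0$ in the same space. Take $\beta\in C_c^\infty(-\ell,\ell)$ with $\beta\ge0$ and $\beta=1$ for $|\tau|\le\ell-\delta$. Multiply the wave equation by $\beta\chi^2U_n$. Omitting the index $n$, we get
\[
\iint\beta\chi^2aU_x^2=\iint\big(\beta\chi^2U_\tau^2+\beta'\chi^2UU_\tau-2\beta\chi\chi'aUU_x\big)\to0.
\]
So there are points $x_n\in I_0$ with $\int_{|\tau|\le\ell-\delta}\mathcal E_n(\tau,x_n)\,d\tau\to0$.

We now use the classical sidewise energy estimate. We have $U_n\in H^2_{\rm loc}(\mathbb R\times(0,1))$, and in the variable $r$ the wave equation gives
\[
\mathcal E=U_\tau^2+U_r^2,\qquad\partial_r\mathcal E=2\partial_\tau(U_\tau U_r)-\frac{a'}{\sqrt a}U_r^2.
\]
On the convex hull of $I_0\cup I_*$ the coefficient $a'/\sqrt a$ is bounded. There we set
\[
\mathcal F_n(x)=\int_{|\tau|\le\ell-\delta-d(x,x_n)}\mathcal E_n(\tau,x)\,d\tau.
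\]
Since $2|U_\tau U_r|\le\mathcal E$, on each side of $x_n$ the derivative of $\mathcal F_n$ with respect to $d(x,x_n)$ is at most $C\mathcal F_n$. Hence $\mathcal F_n(x)\le C\mathcal F_n(x_n)\to0$ uniformly on $I_*$. For $x\in I_*$ we have $\ell-\delta-d(x,x_n)\ge\delta$, so
\[
\int_{-\delta}^\delta\int_{I_*}\mathcal E_n\,dx\,d\tau\to0.
\]
By \eqref{speed} and conservation of energy, this integral equals $2\delta$, a contradiction.
\end{proof}

\begin{theorem}\label{neg2}
Assume \eqref{H}. Let $x_0\in[0,1]$ and $0<c<\Phi(x_0)$, and let $J$ be an open neighbourhood of $x_0$ in $[0,1]$. There is $b\in C^\infty([0,T]^2\times[0,1])$ with
\[
|b(t,s,x)|\le1_J(x)\,e^{-c/(T-t)}
\]
such that \eqref{sys} is not null controllable for $b$, nor for any nonzero multiple of $b$.
\end{theorem}

\begin{proof}
By continuity we may assume $x_0\in(0,1)$ and find $x_*\in(0,1)$ with $d(x_*,\omega)^2-d(x_*,x_0)^2>4c$. Choose $\sigma$ and $\ell$ with
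\[
d(x_*,x_0)<\ell<\sigma<d(x_*,\omega),\qquad\sigma^2-\ell^2>4c.
\]
Let $\chi\in C_c^\infty(J\cap(0,1))$ equal $1$ near $x_0$. Take $K$, $(h_n)$ and $\tau_0$ as in Lemma \ref{transport}, with $K$ so small that $d(K,\omega)>\sigma$. Put
\[
\zeta=\sigma+i\tau_0,\qquad\mu(t)=\operatorname{Re}\Big(\frac{\zeta}{\sqrt{4\pi t^3}}\,e^{-\zeta^2/4t}\Big).
\]
Since $\operatorname{Re}\zeta^2>4c$, the function $\mu$ is smooth and integrable on $[0,\infty)$, and $|\mu(t)|\le Ce^{-c/t}$. The classical identity
\[
\int_0^\infty\frac{\zeta}{\sqrt{4\pi t^3}}\,e^{-\zeta^2/4t}e^{-\nu t}\,dt=e^{-\zeta\sqrt\nu},\qquad\nu\ge0,
\]
extends from $\zeta>0$ to $|\arg\zeta|<\pi/4$ by analyticity. Taking real parts,
\begin{equation}\label{laplace}
\int_0^\infty\mu(t)e^{-tA}\,dt=e^{-\sigma\sqrt A}\cos(\tau_0\sqrt A).
\end{equation}
Let $\eta$ be smooth, with $\eta=0$ on $[0,T/2]$ and $\eta(T)=1$.

Choose $t_n\in(0,1)$ with $\|e^{-t_nA}h_n-h_n\|\to0$, and set $f_n=E(t_n)h_n$, so that $z_n(t)=E(t+t_n)h_n$. For $t>0$, compactness and $h_n\rightharpoonup0$ give
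\[
\|z_n(t)\|+\|Az_n(t)\|\le\|E(t)h_n\|+\|AE(t)h_n\|\to0.
\]
With Lemma \ref{packet} and dominated convergence, this proves condition (a) of Proposition \ref{crit}. By \eqref{laplace} and the compactness of $e^{-2\sigma\sqrt A}$,
\begin{align*}
\int_0^\infty\mu z_n\,ds&=\frac12\big(I+e^{-2\sigma\sqrt A}\big)\cos(\tau_0\sqrt A)e^{-t_nA}h_n\\
&=\frac12\cos(\tau_0\sqrt A)h_n+o(1)\qquad\text{in }L^2.
\end{align*}
For $t\ge T/2$ we have $\|\int_t^\infty\mu z_n\,ds\|\le\|\mu\|_{L^1}\|z_n(T/2)\|\to0$. Therefore
\[
W_n(t)=\tfrac12\eta(t)\cos(\tau_0\sqrt A)h_n+o(1)\qquad\text{in }C([0,T];L^2).
\]
This gives (b), and (c) holds by the choice of $\tau_0$. All three conditions persist when $\chi$ is multiplied by a nonzero constant. A small multiple of the kernel \eqref{prod} thus has the required properties.
\end{proof}

Theorems \ref{main} and \ref{neg2} together characterize $\Phi$ as the threshold.

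\begin{corollary}\label{cor}
Assume \eqref{H} and let $\Psi:[0,1]\to[0,\infty)$ be continuous. Consider the property that \eqref{sys} is null controllable for every $b$ with
\[
e^{\Psi(x)/(T-t)}b\in L^\infty((0,T)\times Q).
\]
It holds if $\Psi>\Phi$ on $[0,1]$, and it fails if $\Psi(x_0)<\Phi(x_0)$ at some point $x_0$.
\end{corollary}

\begin{proof}
In the first case, \eqref{hyp} holds with $\eps=\min(\Psi-\Phi)$. In the second, apply Theorem \ref{neg2} with $\Psi(x_0)<c<\Phi(x_0)$ and $J=\{\Psi<c\}$.
\end{proof}

\section{Comments}\label{s6}
\subsection{Explicit form of the threshold}
Let $G$ be a component of $[0,1]\setminus\overline\omega$, let $x_G$ be its point farthest from $\omega$, and let $L_G=d(x_G,\omega)$. Then
\[
\Phi(x)=\tfrac14\big(L_G^2-d(x,x_G)^2\big),\qquad x\in G.
\]
Indeed, a point $z\notin G$ gives a nonpositive value in \eqref{Phi}. For $z\in G$, put $X=r(x)-r(x_G)$ and $Z=r(z)-r(x_G)$. The expression in braces in \eqref{Phi} is
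\[
(L_G-|Z|)^2-(Z-X)^2=L_G^2-X^2-2(L_G|Z|-ZX),
\]
which is largest at $Z=0$.

For example, if $a(x)=x^\alpha$ with $0\le\alpha<2$ and $\omega=(x_1,x_2)$, then
\[
\Phi(x)=\frac{x_1^{2-\alpha}-x^{2-\alpha}}{(2-\alpha)^2}\ \text{ on }[0,x_1],\qquad\frac{L^2}4=\frac{\max\big\{x_1^{2-\alpha},\,(1-x_2^{1-\alpha/2})^2\big\}}{(2-\alpha)^2}.
\]

\subsection{The case $c=L^2/4$}
For general open control regions, one cannot take $\eps=0$ in Theorem \ref{main}.

\begin{proposition}
For every $a$ satisfying \eqref{H} and every $T>0$, there is a nonempty open set $\omega\Subset(0,1)$ such that \eqref{sys} is not null controllable for $b=e^{-L^2/(4(T-t))}$.
\end{proposition}

\begin{proof}
Choose $x_\infty\in(0,1)$ with $\ell:=d(0,x_\infty)\ge d(x_\infty,1)$, and points $x_n<1$ decreasing strictly to $x_\infty$. Let $\mu(t)=e^{-\ell^2/4t}$ and $\chi=\eta=1$. The largest distance to $(x_n,1)$ exceeds $\ell$. So the proof of Theorem \ref{neg1}, applied to that region, provides $f_n\in D(A)$ with $\|W_n(t)\|\le\|W_n(T)\|=1$ and
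\[
\|z_n(1/n)\|+\int_0^T\!\!\int_{x_n}^1\big(z_n^2+(Az_n)^2\big)\le\frac1n.
\]
Next, choose $I_j=(x_j,x_j+\delta_j)$, with $0<\delta_j<(1-x_1)/2$ so small that
\[
\int_0^T\!\!\int_{I_j}\big(z_n^2+(Az_n)^2\big)\le2^{-j}\qquad\text{for all }n<j.
\]
For $\omega=\bigcup_jI_j$ we have $L=\ell$ and $\iint_{Q_\omega}(z_n^2+(Az_n)^2)\le1/n+2^{-n}$. Hence Proposition \ref{crit} applies.
\end{proof}

\noindent{\bf Final comments.}
The set just constructed is a union of infinitely many intervals. When $\omega$ is a single interval, we do not decide whether boundedness of $e^{L^2/(4(T-t))}b$ is sufficient. Our results are also confined to one space dimension, where $-\Phi$ has exactly the limiting convexity $1/2$ in the variable $r$ outside $\overline\omega$. The threshold in higher dimension is not addressed here.

\begin{thebibliography}{99}
\bibitem{ACF} F. Alabau-Boussouira, P. Cannarsa and G. Fragnelli, {\it Carleman estimates for degenerate parabolic operators with applications to null controllability}, J. Evol. Equ. 6 (2006), 161--204.
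\bibitem{AF} B. Allal and G. Fragnelli, {\it Controllability of degenerate parabolic equation with memory}, arXiv:2004.00143 (2020).
\bibitem{AFS} B. Allal, G. Fragnelli and J. Salhi, {\it Null controllability for the singular heat equation with a memory term}, arXiv:2005.04442 (2020).
\bibitem{BHT} V. Boulard, A. Hayat and E. Tr\'elat, {\it Optimal geometric barriers for weighted observability of heat semigroups on metric measure spaces}, arXiv:2607.13279 (2026).
\bibitem{DE} J. Dard\'e and S. Ervedoza, {\it On the reachable set for the one-dimensional heat equation}, SIAM J. Control Optim. 56 (2018), 1692--1715; arXiv:1609.02692.
\bibitem{D} R. G. Douglas, {\it On majorization, factorization, and range inclusion of operators on Hilbert space}, Proc. Amer. Math. Soc. 17 (1966), 413--415.
\bibitem{EZ} S. Ervedoza and E. Zuazua, {\it Sharp observability estimates for heat equations}, Arch. Ration. Mech. Anal. 202 (2011), 975--1017.
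\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, {\it Controllability of evolution equations}, Lecture Notes Series 34, Seoul National University, 1996.
\bibitem{GI} S. Guerrero and O. Yu. Imanuvilov, {\it Remarks on non controllability of the heat equation with memory}, ESAIM Control Optim. Calc. Var. 19 (2013), 288--300.
\bibitem{LB} R. Lavanya and K. Balachandran, {\it Null controllability of nonlinear heat equations with memory effects}, Nonlinear Anal. Hybrid Syst. 3 (2009), 163--175.
\bibitem{SV} D. A. Souza and R. Vanlaere, {\it Lack of null-controllability and of regularizing effect for the heat equation with space-dependent memory}, arXiv:2612.26463 (2026).
\bibitem{TG} Q. Tao and H. Gao, {\it On the null controllability of heat equation with memory}, J. Math. Anal. Appl. 440 (2016), 1--13.
\bibitem{WZZ} G. Wang, Y. Zhang and E. Zuazua, {\it Flow decomposition for heat equations with memory}, J. Math. Pures Appl. 158 (2022), 183--215.
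\bibitem{ZG} X. Zhou and H. Gao, {\it Interior approximate and null controllability of the heat equation with memory}, Comput. Math. Appl. 67 (2014), 602--613.
\bibitem{ZZ} X. Zhou and M. Zhang, {\it On the controllability of a class of degenerate parabolic equations with memory}, J. Dyn. Control Syst. 24 (2018), 577--591.
\end{thebibliography}
\end{document}
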